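\documentclass[a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tT}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Slicing of Kernel Matrices:\\ Spectral Approximation and the Kakeya Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

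\begin{abstract}
Slicing replaces a radial kernel on $\R^d$ by a weighted sum of one-dimensional kernels, evaluated at projections of the data. We ask how many slices are needed to approximate a regularized kernel matrix $K+\lambda I$ spectrally, up to a factor $1\pm\eps$. Let $d\ge3$ and let the kernel have a doubling spectral density, as the Laplace and Mat\'ern kernels do. We prove that for every set of $N$ points and every $\lambda\ge0$, it suffices to take $\mathcal O(\eps^{-2}s^{1-1/d}\log s)$ slices with data-dependent directions and nonnegative weights. Here $s\le N$ is the statistical dimension, and the constant depends only on $d$ and the kernel. The exponent is optimal. In contrast, the known bounds for Fourier features are at least linear in $s$, and for $\lambda=0$ no matrix of rank less than $N$ is a spectral approximation. For projections onto $k$-dimensional subspaces and data of intrinsic (Assouad) dimension $m>2k$, the exponent becomes $1-k/m$, which is optimal for integer $m$. For the Gaussian kernel and $\lambda>0$, the same bounds hold up to a power of $\log(\e+N/\lambda)$. Finally, for doubling densities and projections onto hyperplanes, $N^{1/d+o(1)}$ slices suffice for all $N$-point sets if and only if the Kakeya maximal function conjecture holds in $\R^d$.
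\end{abstract}

\section{Introduction}

Scattered data interpolation, kernel ridge regression and Gaussian process models all work with a kernel matrix
\[
K\coloneqq\big(F(\|x_i-x_j\|)\big)_{i,j=1}^N,\qquad x_1,\dots,x_N\in\R^d,
\]
where $\|\cdot\|$ is the Euclidean norm. Slicing, proposed by Hertrich \cite{Her24} and related to Matheron's turning bands \cite{Mat73}, accelerates products with $K$. It starts from a function $f$ with $F(\|x\|)=\E_\xi[f(|\langle x,\xi\rangle|)]$, where $\xi$ is uniform on the unit sphere, and replaces $K$ by
\begin{equation}\label{eq:intro-slices}
\tilde K\coloneqq\sum_{p=1}^Pw_pK_{\xi_p},\qquad
K_\xi\coloneqq\big(f(|\langle x_i-x_j,\xi\rangle|)\big)_{i,j=1}^N,\qquad w_p\ge0 .
\end{equation}
A product with a single slice $K_\xi$ is a one-dimensional kernel sum. For the usual kernels it takes almost linear time, so the cost of the method is governed by $P$.

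The error of slicing has been studied for single entries of $\tilde K-K$, see \cite{Her24,HJQ25,RHN25}. This suits the evaluation of one kernel sum, but it says little about the small eigenvalues, which matter as soon as a linear system is solved. The appropriate requirement is then
\begin{equation}\label{eq:spectral}
(1-\eps)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\eps)(K+\lambda I),
\end{equation}
where $\lambda\ge0$ is the regularization parameter. It makes $\tilde K+\lambda I$ a preconditioner and leads to risk bounds for ridge regression, see Avron et al.\ \cite{AKM17}.

For random Fourier features \cite{RR07}, condition \eqref{eq:spectral} is well studied \cite{AKM17,Bac17,EMM20}. It is governed by the statistical dimension
\[
s_\lambda\coloneqq\tr\big(K(K+\lambda I)^{-1}\big)\le N .
\]
If the frequencies are drawn from a data-dependent distribution, then $\mathcal O(\eps^{-2}s_\lambda\log s_\lambda)$ features suffice. Feature methods are limited by their rank: if \eqref{eq:spectral} holds with $\eps\le\frac12$, then the rank of $\tilde K$ is at least the number of eigenvalues of $K$ above $\lambda$.

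Our starting point is a result of Rux, Quellmalz and Steidl \cite[Prop.~3.1 and Sect.~4.4]{RQS24}. They showed that $f$ arises from $F$ by a ``dimension walk'', which multiplies the spectral density by $|r|^{d-1}$, and that $f$ is positive definite whenever $F(\|\cdot\|)$ is. Thus $K=\E_\xi K_\xi$ is an average of positive semidefinite matrices. General sparsification results then give $\mathcal O(\eps^{-2}N)$ slices \cite{BSS12,CHS16}, and the argument of \cite{AKM17} gives $\mathcal O(\eps^{-2}s_\lambda\log s_\lambda)$. These bounds treat a slice as if it had rank one. Since a slice contains a whole line of frequencies, one would like to know how much more it is worth.

We show that it is worth exactly one dimension. For kernels with a doubling spectral density and $d\ge3$, \emph{every} point set admits \eqref{eq:spectral} with
\[
P=\mathcal O\big(\eps^{-2}\,s_\lambda^{1-1/d}\log s_\lambda\big)
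\]
slices, and the exponent cannot be lowered. Nothing is assumed about the diameter, the separation or the distribution of the points, and $\lambda=0$ is allowed. For points that fill a domain evenly, this exponent is suggested by the sampling conditions of tomography \cite{Nat86}. For arbitrary points there is an obstacle: a slice is badly behaved when many separated points lie close to a hyperplane orthogonal to it, and this might happen in all directions at once. Ruling it out is a problem of Besicovitch--Kakeya type, which has to be solved on all length scales simultaneously.

Projections onto subspaces of dimension $k>1$ were left aside in \cite{RQS24}, and we treat them from the start. For data of intrinsic dimension $m\ge2k$ the exponent is $1-k/m$. For arbitrary $k$ and doubling densities, the link to the Kakeya problem turns out to be an equivalence. In particular, the exponent for $k=d-1$ equals $1/d$ if and only if the Kakeya maximal function conjecture holds in $\R^d$.

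Our results count slices. Their constants depend on the ambient dimension $d$, and we do not claim an algorithm that outperforms multipole methods for fixed $d$. The directions depend on the data, and uniform directions do not suffice in general.

Outline of the paper: Section~\ref{sec:back} defines the slices and recalls a sampling lemma. Section~\ref{sec:doubling} proves the upper bound for doubling densities, Theorem~\ref{thm:main}, and draws consequences for Riesz kernels and for uniform directions. Gaussian mixtures are the subject of Section~\ref{sec:gauss}. The matching lower bound, Theorem~\ref{thm:lower}, is in Section~\ref{sec:lower}, and the equivalence with Kakeya estimates, Theorem~\ref{thm:kakeya}, is in Section~\ref{sec:kakeya}. Section~\ref{sec:conclusions} lists what remains open. Two proofs are given in the appendix.

\section{Slicing and Sampling}\label{sec:back}

Fix $1\le k<d$. Let $G$ be the set of $k$-dimensional subspaces of $\R^d$ with its rotation invariant probability measure, and let $\E_V$ be the corresponding expectation. For $V\in G$, the orthogonal projection onto $V$ is $\pi_V$, and the sets $y+V^\perp$, $y\in V$, are called \emph{flats}. With $\omega_{j-1}$ the surface measure of the unit sphere in $\R^j$ and $c_{d,k}\coloneqq\omega_{d-1}/\omega_{k-1}$, polar coordinates give
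\begin{equation}\label{eq:polar}
\int_{\R^d}g(v)\dd v=c_{d,k}\,\E_V\int_Vg(v)\|v\|^{d-k}\dd v .
\end{equation}
We write $\hat u(v)\coloneqq\int u(x)\e^{-2\pi\ii\langle x,v\rangle}\dd x$ and $T_Vu(y)\coloneqq\int_{V^\perp}u(y+z)\dd z$. For a Schwartz function $u$, the Fourier transform of $T_Vu$ is the restriction of $\hat u$ to $V$. Hence
\begin{equation}\label{eq:fourier-slice}
\int_V|\hat u(v)|^2\dd v=\|T_Vu\|_{L^2(V)}^2 .
\end{equation}

We consider kernels with a \emph{spectral density} $\rho\colon(0,\infty)\to(0,\infty)$, that is,
\[
F(\|x\|)=\int_{\R^d}\e^{-2\pi\ii\langle x,v\rangle}\rho(\|v\|)\dd v,\qquad F(0)=1,
\]
from one of the following two classes.
\begin{itemize}
\item[(D)] The density is \emph{doubling}: there is $C_\rho$ with $\rho(r)\le C_\rho\,\rho(t)$ whenever $\frac12\le r/t\le2$.
\item[(G)] The kernel is a \emph{Gaussian mixture} $F(r)=\int\e^{-\pi r^2/(2h^2)}\dd\nu(h)$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int(h^a+h^{-a})\dd\nu(h)<\infty$ for some $a>0$. Its density is $\rho(r)=\int(2h^2)^{d/2}\e^{-2\pi h^2r^2}\dd\nu(h)$.
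\end{itemize}

\begin{example}
Class (D) contains all kernels with $\rho(r)$ comparable to $(1+r)^{-2\beta}$, $\beta>d/2$. Among them are the Laplace and Mat\'ern kernels and, for $d\ge3$, Wendland's compactly supported kernels \cite{Wen04}. Class (G) contains the Gaussian and the inverse multiquadrics.
\end{example}

The \emph{sliced function} $f$ is defined by
\[
f(\|y\|)\coloneqq c_{d,k}\int_{\R^k}\e^{-2\pi\ii\langle y,v\rangle}\rho(\|v\|)\|v\|^{d-k}\dd v,\qquad y\in\R^k .
\]
For $k=1$ this is the formula of \cite[Prop.~3.1]{RQS24}. By \eqref{eq:polar}, we have $F(\|x\|)=\E_Vf(\|\pi_Vx\|)$ and $f(0)=1$. For a set $X=\{x_1,\dots,x_N\}$ of distinct points, the \emph{slice} belonging to $V$ is the matrix $K_V\coloneqq(f(\|\pi_V(x_i-x_j)\|))_{i,j}$. For $\alpha\in\R^N$ and $\hat\alpha(v)\coloneqq\sum_i\alpha_i\e^{-2\pi\ii\langle x_i,v\rangle}$, it holds
\begin{equation}\label{eq:forms}
\begin{aligned}
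\alpha^\tT K\alpha&=\int_{\R^d}|\hat\alpha(v)|^2\rho(\|v\|)\dd v,\\
\alpha^\tT K_V\alpha&=c_{d,k}\int_V|\hat\alpha(v)|^2\rho(\|v\|)\|v\|^{d-k}\dd v .
\end{aligned}
\end{equation}
In particular, $K_V\succeq0$, the matrix $K=\E_VK_V$ is positive definite, and $s_0=N$. For $0<\eps<1$, an \emph{$(\eps,\lambda)$-approximation with $P$ slices} is a matrix $\tilde K=\sum_{p=1}^Pw_pK_{V_p}$ with $w_p\ge0$ and $V_p\in G$ that satisfies \eqref{eq:spectral}.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, $k$, the kernel, and the parameters $m,D$ introduced in Section~\ref{sec:doubling}. They do not otherwise depend on $X$, nor on $N$, $V$, $\lambda$ or $\eps$.

The next lemma is the usual importance sampling argument, cf.\ \cite{AKM17}, with the operator norm in the role of the leverage score, cf.\ \cite{BKLM25}.

\begin{lemma}\label{lem:sampling}
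Let $\tau\colon G\to(0,\infty)$ have finite mean $T\coloneqq\E_V\tau(V)$, and suppose that
\begin{equation}\label{eq:leverage}
K_V\preceq\tau(V)(K+\lambda I)\quad\text{for all }V\in G .
\end{equation}
Draw $V_1,\dots,V_P$ independently with density $\tau/T$ and set $w_p\coloneqq T/(P\tau(V_p))$. If $0<\delta<1$ and $P\ge3\eps^{-2}T\log(8(1+s_\lambda)/\delta)$, then $\sum_pw_pK_{V_p}$ is an $(\eps,\lambda)$-approximation with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite[Thm.~7.3.1]{Tro15}. It states that independent, centered, symmetric matrices $Z_p$ with $\|Z_p\|\le b$ and $\sum_p\E Z_p^2\preceq\Sigma$ satisfy
\[
\mathbb P\Big(\Big\|\sum_pZ_p\Big\|\ge\eps\Big)\le8\,\frac{\tr\Sigma}{\|\Sigma\|}\exp\Big(\frac{-\eps^2/2}{\|\Sigma\|+b\eps/3}\Big)
\quad\text{if }\eps\ge\|\Sigma\|^{1/2}+b/3 .
\]
Let $Y_p\coloneqq Pw_p(K+\lambda I)^{-1/2}K_{V_p}(K+\lambda I)^{-1/2}$. Then $0\preceq Y_p\preceq TI$, the mean of $Y_p$ is $B\coloneqq K(K+\lambda I)^{-1}$, and $\E Y_p^2\preceq TB$. Raising the largest eigenvalue of $B$ to one gives $B'\succeq B$ with $\|B'\|=1$ and $\tr B'\le1+s_\lambda$. We take $Z_p=(Y_p-B)/P$, $b=T/P$ and $\Sigma=bB'$. The condition on $\eps$ holds since $b\le\eps^2/6$. The failure probability is at most $8(1+s_\lambda)\exp(-3P\eps^2/(8T))\le\delta$.
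\end{proof}

The choice $\tau(V)=\tr(K_V(K+\lambda I)^{-1})$ is always admissible and has $T=s_\lambda$. Our task is to find a much smaller $\tau$.

\section{Slicing of Kernels with Doubling Density}\label{sec:doubling}

A set is \emph{$h$-separated} if its distinct points have distance at least $h$. We say that $X$ has \emph{dimension at most $m$ with constant $D$} if, for all $h>0$ and $t\ge1$, every $h$-separated subset of $X$ has at most $Dt^m$ points in any ball of radius $th$. This is the quantitative form of the Assouad dimension, and it passes to subsets and dilates. By comparing volumes, \emph{every} $X\subset\R^d$ has dimension at most $d$ with constant $3^d$. Subsets of a compact $m$-dimensional smooth submanifold have dimension at most $m$, with a constant depending only on the manifold. For $m\ge2k$, we set
\[
\Lambda(s)\coloneqq\begin{cases}(1+s)^{1-k/m}&\text{if }m>2k,\\(1+s)^{1/2}\log^2(2+s)&\text{if }m=2k.\end{cases}
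\]

\begin{theorem}\label{thm:main}
Let the kernel be of class (D), let $2k\le m\le d$, and let the finite set $X\subset\R^d$ have dimension at most $m$ with constant $D$. Then, for all $\lambda\ge0$ and $0<\eps<1$, there is an $(\eps,\lambda)$-approximation with
\[
P\le C\eps^{-2}\Lambda(s_\lambda)\log(2+s_\lambda)
\]
slices. In particular, for $k=1$ and $d\ge3$, at most $C\eps^{-2}(1+s_\lambda)^{1-1/d}\log(2+s_\lambda)$ slices suffice for every finite $X\subset\R^d$.
\end{theorem}

The proof has three steps. We bound a slice by a geometric count, we estimate the mean of this count, and we pass from $N$ to $s_\lambda$.

\subsection{Slices and Flats}

The largest number of points of a finite set $Z$ within distance $h$ of a flat is
\[
n_h(Z,V)\coloneqq\max_{y\in V}\#\{z\in Z:\|\pi_Vz-y\|\le h\}.
\]
Covering a ball in $V$ by smaller balls shows that $n_{3h}(Z,V)\le Cn_h(Z,V)$. The relevant quantity is the scale-free count
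\[
M(X,V)\coloneqq\max\{n_h(Z,V):h>0,\ Z\subset X\text{ is $h$-separated}\}.
\]

\begin{proposition}\label{prop:domination}
For a kernel of class (D), every finite $X$ and every $V\in G$, it holds
\[
K_V\preceq C\,M(X,V)\,K .
\]
\end{proposition}

\begin{proof}
Iterating the doubling condition gives $\rho(r/t)\le C\max\{t,1/t\}^b\rho(r)$ for all $r,t>0$, where $b=\log_2C_\rho$. Let $\psi\coloneqq\Delta^j\psi_0$, where $4j>b$ and $\psi_0\ne0$ is smooth, real, radial and supported in the unit ball. Define $\theta$ by $\theta(\|v\|)=|\hat\psi(v)|^2$. It decays rapidly and satisfies $\theta(t)\le Ct^{4j}$. Being analytic, it does not vanish identically on $[1,2]$. The substitution $t=hr$ therefore yields, for all $r>0$,
\begin{align}
\int_0^\infty\rho(1/h)\,\theta(hr)\,\frac{\mathrm dh}h&=\int_0^\infty\rho(r/t)\,\theta(t)\,\frac{\mathrm dt}t\le C\rho(r),\label{eq:LP-upper}\\
\int_0^\infty\rho(1/h)\,h^{k-d}\,\theta(hr)\,\frac{\mathrm dh}h&\ge\int_1^2\rho(r/t)\,(r/t)^{d-k}\,\theta(t)\,\frac{\mathrm dt}t\ge c\rho(r)r^{d-k}.\label{eq:LP-lower}
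\end{align}
For $\alpha\in\R^N$, let $u_h\coloneqq\sum_i\alpha_ih^{-d}\psi((\cdot-x_i)/h)$, so that $|\hat u_h(v)|^2=|\hat\alpha(v)|^2\theta(h\|v\|)$. By \eqref{eq:forms}, \eqref{eq:LP-lower} and \eqref{eq:fourier-slice}, we have
\begin{equation}\label{eq:scales}
\alpha^\tT K_V\alpha\le C\int_0^\infty\rho(1/h)\,h^{k-d}\,\|T_Vu_h\|_{L^2(V)}^2\,\frac{\mathrm dh}h .
\end{equation}
Let $Z_h$ be a maximal $h$-separated subset of $X$. The balls of radius $2h$ around its points cover the support of $u_h$. A flat meets at most $n_{2h}(Z_h,V)$ of these balls, each in a set of $(d-k)$-dimensional volume at most $Ch^{d-k}$. The Cauchy--Schwarz inequality on each flat gives
\begin{equation}\label{eq:CS}
h^{k-d}\|T_Vu_h\|_{L^2(V)}^2\le C\,n_h(Z_h,V)\,\|u_h\|_{L^2(\R^d)}^2 .
\end{equation}
We insert this into \eqref{eq:scales} and use $n_h(Z_h,V)\le M(X,V)$. By Plancherel's theorem and \eqref{eq:LP-upper}, the remaining integral $\int_0^\infty\rho(1/h)\|u_h\|_{L^2}^2\,\mathrm dh/h$ is at most $C\alpha^\tT K\alpha$.
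\end{proof}

\subsection{Counting Points near Flats}

The count $M(X,V)$ can be as large as $N$ for particular $V$, but its mean is much smaller. On a single scale, this follows from the Fourier argument for Besicovitch sets and projections of measures in \cite{Fal80,OS82,PS00}. We include weights for later use.

\begin{lemma}\label{lem:one-scale}
Let $m\ge2k$, and let the finite set $Z$ have at most $Dt^m$ points in any ball of radius $t\ge1$. For weights $a_z\in[0,1]$ with sum $A$, set
\[
n^a(V)\coloneqq\max_{y\in V}\sum_{z\in Z,\ \|\pi_Vz-y\|\le1}a_z .
\]
Then $\|n^a\|_{L^2(G)}$ is at most $C(1+A)^{1-k/m}$ if $m>2k$, and at most $C(1+A)^{1/2}\log(2+A)$ if $m=2k$.
\end{lemma}

\begin{proof}
Let $\hat a(v)\coloneqq\sum_za_z\e^{-2\pi\ii\langle z,v\rangle}$. Fourier inversion on $V$ shows that
\[
n^a(V)\le\e^\pi\sup_{y\in V}\sum_za_z\e^{-\pi\|\pi_Vz-y\|^2}\le\e^\pi\int_V|\hat a(v)|\,\e^{-\pi\|v\|^2}\dd v .
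\]
We split the integral into the shells $\mathcal S_R\coloneqq\{v\in\R^d:R/2<\|v\|\le R\}$, $R\in2^\Z$. By the Cauchy--Schwarz inequality and \eqref{eq:polar},
\begin{align*}
\E_V\Big(\int_{V\cap\mathcal S_R}|\hat a|\Big)^2
&\le CR^{2k-d}\,\E_V\int_{V\cap\mathcal S_R}|\hat a(v)|^2\|v\|^{d-k}\dd v\\
&\le CR^{2k-d}\int_{\R^d}|\hat a(v)|^2\e^{-\pi\|v\|^2/R^2}\dd v
=CR^{2k}\sum_{z,z'}a_za_{z'}\e^{-\pi R^2\|z-z'\|^2}.
\end{align*}
The double sum is at most $A^2$. By the assumption on $Z$, it is also at most $CA(1+R^{-m})$. Hence
\[
\|n^a\|_{L^2(G)}\le C\sum_{R\in2^\Z}R^k\e^{-\pi R^2/4}\min\big\{A,\ A^{1/2}(1+R^{-m/2})\big\}.
\]
Put $R_0\coloneqq(1+A)^{-1/m}$. The terms with $R\le R_0$ contribute at most $CAR_0^k$, and those with $R>1$ at most $CA^{1/2}$. The others contribute at most $CA^{1/2}\sum_{R_0<R\le1}R^{k-m/2}$. The last sum is at most $CR_0^{k-m/2}$ if $m>2k$ and at most $C\log(2+A)$ if $m=2k$.
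\end{proof}

There is no bound on the number of scales in $X$, so we cannot simply sum over $h$. Instead, we combine the farthest point ordering of Gonzalez \cite{Gon85} with the binary splitting known from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:all-scales}
Let $1\le p<\infty$ and $\#X=N$. Suppose that $\|n_h(Z,\cdot)\|_{L^p(G)}\le\Gamma(\#Z)$ for some function $\Gamma$, all $h>0$ and all $h$-separated $Z\subset X$. Then
\[
\|M(X,\cdot)\|_{L^p(G)}\le C\sum_{1\le2^\ell\le N}(N2^{-\ell})^{1/p}\,\Gamma(2^\ell).
\]
\end{lemma}

\begin{proof}
Number the points such that, for $i\ge2$, the point $x_i$ has the largest distance $r_i$ from $\{x_1,\dots,x_{i-1}\}$. Put $r_1\coloneqq\infty$ and $r_{N+1}\coloneqq0$. Then $(r_i)$ is nonincreasing, the set $X_j\coloneqq\{x_1,\dots,x_j\}$ is $r_j$-separated, and every point of $X$ lies within distance $r_{j+1}$ of $X_j$.

A \emph{block of length $2^\ell$} is an index set $I=\{i2^\ell+1,\dots,(i+1)2^\ell\}\subset\{1,\dots,N\}$. Its points form a set $X_I$ that is $r_I$-separated, where $r_I\coloneqq r_{\max I}$. Let $b_I(V)\coloneqq n_{r_I}(X_I,V)$, understood as $1$ for $I=\{1\}$. By assumption, $\|b_I\|_{L^p(G)}\le\Gamma(2^\ell)$.

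Now let $Z\subset X$ be $h$-separated, and let $j$ be the largest index with $r_j\ge h/2$. Each point of $Z$ has distance less than $h/2$ from a point of $X_j$, and different points of $Z$ lead to different points of $X_j$. Thus
\[
n_h(Z,V)\le n_{3h/2}(X_j,V)\le Cn_{h/2}(X_j,V).
\]
The binary expansion of $j$ splits $\{1,\dots,j\}$ into blocks of distinct lengths, and each of them has $r_I\ge h/2$. Consequently,
\begin{equation}\label{eq:majorant}
M(X,V)\le C\sum_{1\le2^\ell\le N}\ \max_{\#I=2^\ell}b_I(V).
\end{equation}
There are at most $N2^{-\ell}$ blocks of length $2^\ell$. Taking $L^p$ norms and using $\max_Ib_I^p\le\sum_Ib_I^p$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:mean}
If $m\ge2k$ and the $N$-point set $X$ has dimension at most $m$ with constant $D$, then $\E_VM(X,V)\le C\Lambda(N)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:one-scale}, applied to $Z/h$ with unit weights, provides the assumption of Lemma~\ref{lem:all-scales} for $p=2$. For $m>2k$, we obtain
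\[
\E_VM(X,V)\le\|M(X,\cdot)\|_{L^2(G)}\le CN^{1/2}\sum_{1\le2^\ell\le N}2^{\ell(1/2-k/m)}\le CN^{1-k/m}.
\]
For $m=2k$, the summands are replaced by $1+\ell$, and their sum is at most $C\log^2(2+N)$.
\end{proof}

Lemma~\ref{lem:sampling} with $\tau=CM(X,\cdot)$ now proves Theorem~\ref{thm:main} for $\lambda=0$. The sampling density depends only on the geometry of $X$, and not on the kernel. One may equally use the right-hand side of \eqref{eq:majorant}, which for $k=1$ is evaluated by sorting the projected points of each block.

\subsection{Regularization}

To replace $N$ by $s_\lambda$, we apply the previous results to a chain of small subsets of $X$. These come from a theorem of Cohen, Nelson and Woodruff \cite{CNW16}, which extends \cite{BSS12}: \emph{if a real matrix $A$ satisfies $\|A\|\le1$ and $\tr(A^\tT A)\le s$ with $s\ge1$, then there is a diagonal matrix $W\succeq0$ with at most $Cs$ nonzero entries such that $\|A^\tT WA-A^\tT A\|\le\frac12$.} Here $C$ is an absolute constant.

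We write $\|\alpha\|_B^2\coloneqq\alpha^\tT B\alpha$ for $B\succeq0$. The following consequence is a standard step in the analysis of the Nystr\"om method, cf.\ \cite{MM17}.

\begin{lemma}\label{lem:nystrom}
For each $\mu>0$ there is $S\subset X$ with $\#S\le C(1+s_\mu)$ such that the $K$-orthogonal projection $\Pi$ onto the vectors supported on $S$ satisfies $\|\alpha-\Pi\alpha\|_K^2\le\mu\|\alpha\|^2$ for all $\alpha\in\R^N$.
\end{lemma}

\begin{proof}
Apply the quoted theorem to $A=K^{1/2}(K+\mu I)^{-1/2}$ and let $S$ be the support of $W$. Then $K-K^{1/2}WK^{1/2}\preceq\frac12(K+\mu I)$. For $\gamma\coloneqq\alpha-\Pi\alpha$, the vector $K\gamma$ vanishes on $S$. Testing the inequality with $K^{1/2}\gamma$ therefore gives $\|K\gamma\|^2\le\mu\|\gamma\|_K^2$. The claim follows from $\|\gamma\|_K^2=\alpha^\tT K\gamma\le\sqrt\mu\,\|\alpha\|\,\|\gamma\|_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
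It remains to consider $\lambda>0$. We apply Lemma~\ref{lem:nystrom} with $\mu=2^{-j}\lambda$ for $j=0,1,\dots$ and note that $s_\mu\le2^js_\lambda$. Let $S_j$ be the union of the first $j+1$ sets obtained in this way, and let $\Pi_j$ be the projection belonging to $S_j$. Then
\[
S_0\subset S_1\subset\cdots,\qquad\#S_j\le C2^j(1+s_\lambda),\qquad\|\alpha-\Pi_j\alpha\|_K^2\le2^{-j}\lambda\|\alpha\|^2 .
\]
Hence $\alpha=\sum_{j\ge0}\alpha^{(j)}$ with $\alpha^{(0)}\coloneqq\Pi_0\alpha$ and $\alpha^{(j)}\coloneqq\Pi_j(\alpha-\Pi_{j-1}\alpha)$. The vector $\alpha^{(j)}$ is supported on $S_j$ and satisfies $\|\alpha^{(j)}\|_K^2\le2^{1-j}\|\alpha\|_{K+\lambda I}^2$. The triangle inequality and Proposition~\ref{prop:domination} for the sets $S_j$ give
\[
\|\alpha\|_{K_V}\le\sum_{j\ge0}\|\alpha^{(j)}\|_{K_V}\le\tau(V)^{1/2}\|\alpha\|_{K+\lambda I},
\qquad\tau(V)^{1/2}\coloneqq C\sum_{j\ge0}\big(2^{-j}M(S_j,V)\big)^{1/2}.
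\]
Thus $\tau$ satisfies \eqref{eq:leverage}. By Proposition~\ref{prop:mean}, we have $\E_VM(S_j,V)\le C2^{j(1-k/m)}(1+j)^2\Lambda(s_\lambda)$. Minkowski's inequality yields
\[
(\E_V\tau(V))^{1/2}\le C\Lambda(s_\lambda)^{1/2}\sum_{j\ge0}2^{-jk/(2m)}(1+j)\le C\Lambda(s_\lambda)^{1/2},
\]
and Lemma~\ref{lem:sampling} with $\delta=\frac12$ completes the proof.
\end{proof}

\subsection{Riesz Kernels and Uniform Directions}

Riesz kernels are only conditionally positive definite, but the argument for $\lambda=0$ covers them as well. For $a=1$, the next result says that a sublinear number of directions preserves the energy distances between \emph{all} pairs of probability measures on $X$.

\begin{corollary}\label{cor:riesz}
Let $d\ge3$, $0<a<2$ and $0<\eps<1$. For every set of $N\ge2$ points in $\R^d$, there are $P\le C\eps^{-2}N^{1-1/d}\log N$ unit vectors $\xi_p$ and weights $w_p\ge0$ such that
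\[
1-\eps\le\frac{\sum_pw_p\sum_{i,j}\alpha_i\alpha_j|\langle x_i-x_j,\xi_p\rangle|^a}{\sum_{i,j}\alpha_i\alpha_j\|x_i-x_j\|^a}\le1+\eps
\]
for all $\alpha\in\R^N\setminus\{0\}$ with $\sum_i\alpha_i=0$.
\end{corollary}

\begin{proof}
In every dimension $j$, the function $\|x\|^a$ is a positive multiple of $\int_{\R^j}(1-\cos2\pi\langle x,v\rangle)\|v\|^{-j-a}\dd v$. For $\sum_i\alpha_i=0$, the two sums over $i,j$ are therefore negative multiples of the integrals in \eqref{eq:forms} with $k=1$ and $\rho(r)=r^{-d-a}$. This density is doubling, and the proof of Proposition~\ref{prop:domination} does not use integrability. We conclude with Proposition~\ref{prop:mean} and Lemma~\ref{lem:sampling}, applied with $\lambda=0$ to these quadratic forms on the hyperplane $\sum_i\alpha_i=0$.
\end{proof}

For evenly spread points, $\tau$ can be chosen constant. Then Lemma~\ref{lem:sampling} applies to the usual method with independent uniform directions and equal weights. The proof is given in Appendix~\ref{app:uniform}.

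\begin{proposition}\label{prop:uniform}
Let $\rho(r)$ be comparable to $(1+r)^{-2\beta}$ with $\beta>d/2$. Let $X$ be a $q$-separated set of $N$ points in the unit ball, where $q=c_0N^{-1/d}$ and $0<c_0\le1$. Then, for all $V\in G$ and $\lambda\ge0$,
\[
K_V\preceq CR^{d-k}(K+\lambda I),\qquad R\coloneqq1+\min\{N^{1/d},(N/\lambda)^{1/(2\beta)}\},
\]
where $C$ also depends on $c_0$.
\end{proposition}

For $k=1$ and the choice $\lambda=N^{d/(2\beta+d)}$ customary in regression, this gives fixed accuracy with $\mathcal O(N^{(d-1)/(2\beta+d)}\log N)$ uniform slices. The bound of \cite{AKM17} for plain random Fourier features is $\mathcal O(N^{2\beta/(2\beta+d)}\log N)$ in this situation.

\section{Slicing of Gaussian Mixtures}\label{sec:gauss}

The spectral density of the Gaussian is not doubling, so it cannot be assembled from compactly supported pieces as in \eqref{eq:LP-upper}. With regularization, however, the Gaussian tails can be cut off at a logarithmic cost.

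\begin{theorem}\label{thm:gauss}
Let the kernel be of class (G), let $2k\le m\le d$, and let the $N$-point set $X\subset\R^d$ have dimension at most $m$ with constant $D$. Then, for all $\lambda>0$ and $0<\eps<1$, there is an $(\eps,\lambda)$-approximation with
\[
P\le C\eps^{-2}\log^{d+1}(\e+N/\lambda)\,\Lambda(s_\lambda)\log(2+s_\lambda)
\]
slices.
\end{theorem}

This improves on the linear bound once $s_\lambda$ exceeds a suitable power of $\log(\e+N/\lambda)$. The proof, given in Appendix~\ref{app:gauss}, replaces \eqref{eq:CS} by a weighted inequality in which sparsely populated regions count less.

\section{Lower Bounds}\label{sec:lower}

We now show that counting points near flats also gives lower bounds. For a finite set $E\subset\Z^d$, let $E^+\coloneqq E+\{-d,\dots,d\}^d$, so that $\#E^+\le C\#E$.

\begin{lemma}\label{lem:lower}
Let the kernel be of class (D) or (G), and let $0\le\lambda\le\frac12$ and $r\ge1$. For every finite nonempty $E\subset\Z^d$, any $(\frac12,\lambda)$-approximation for $X=E^+$ has
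\[
P\ge c_r\min_{V\in G}n_r(E,V)
\]
slices, where $c_r>0$ depends only on $r$, $d$, $k$ and the kernel.
\end{lemma}

\begin{proof}
All matrices $K_V$ and $K$ have unit diagonal. The lower bound in \eqref{eq:spectral} thus gives $\sum_pw_p\ge(1-\lambda)/2\ge\frac14$. Fix $p$ with $w_p\ge1/(4P)$ and write $V=V_p$. Choose $y\in V$ and a set $S\subset E$ of $n\coloneqq n_r(E,V)$ points with $\|\pi_Vz-y\|\le r$ for $z\in S$. The formula
\[
\hat\alpha(v)=\varphi(v)\sum_{z\in S}\e^{-2\pi\ii\langle z,v\rangle},\qquad\varphi(v)\coloneqq\Big(\sum_{j=1}^d\sin^2\pi v_j\Big)^d,
\]
defines a real vector $\alpha$ on $E^+$. We claim that
\begin{equation}\label{eq:test}
\alpha^\tT(K+\lambda I)\alpha\le Cn\qquad\text{and}\qquad\alpha^\tT K_V\alpha\ge c_rn^2 .
\end{equation}

In both classes, $\rho(t)\le C\rho(t')$ for $t/2\le t'\le t$. Hence $\rho(t)\le Ct^{-d}\int_{t/2\le\|v\|\le t}\rho(\|v\|)\dd v$. In particular, $\rho(t)\le Ct^{-d}$, and summation over dyadic shells shows that $\sum_{j\in\Z^d\setminus\{0\}}\rho(\|v+j\|)\le C$ for $v\in[-\frac12,\frac12]^d$. Since $\varphi(v)\le C\|v\|^{2d}$, the periodic function $\varphi(v)^2(\lambda+\sum_{j\in\Z^d}\rho(\|v+j\|))$ is bounded by $C$. The first estimate in \eqref{eq:test} follows from \eqref{eq:forms} and Parseval's identity on the unit cube.

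For $v\in V$ with $\|v\|\le1/(6r)$ and $z\in S$, we have $|2\pi\langle z-y,v\rangle|\le\pi/3$. Thus $|\hat\alpha(v)|\ge\frac n2\varphi(v)\ge\frac n2(2\|v\|)^{2d}$ for these $v$. As $\rho$ is positive, \eqref{eq:forms} gives the second estimate with a constant independent of $V$.

Finally, the upper bound in \eqref{eq:spectral} implies $w_p\alpha^\tT K_V\alpha\le\frac32\alpha^\tT(K+\lambda I)\alpha$. Together with \eqref{eq:test}, this yields $c_rn^2/(4P)\le Cn$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the kernel be of class (D) or (G), let $0\le\lambda\le\frac12$, and let $m$ be an integer with $k<m\le d$. There are sets $X\subset\R^d$ of arbitrarily large cardinality $N$, of dimension at most $m$ with a constant depending only on $d$, for which every $(\frac12,\lambda)$-approximation has
\[
P\ge cN^{1-k/m}\ge cs_\lambda^{1-k/m}
\]
slices. In particular, the exponent $1-k/m$ in Theorems~\ref{thm:main} and~\ref{thm:gauss} is optimal for integer $m$.
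\end{theorem}

\begin{proof}
Take $E=\{-\ell,\dots,\ell\}^m\times\{0\}^{d-m}$ and $X=E^+$, so that $N\le C\ell^m$. The set $X$ consists of lattice points at bounded distance from $\R^m\times\{0\}$. Comparing volumes shows that it has dimension at most $m$ with a constant depending only on $d$. For any $V\in G$, the intersection of $V^\perp$ with $\R^m\times\{0\}$ contains a subspace of dimension $m-k$. The ball of radius $\ell$ in this subspace is covered by the unit cubes centered at the points of $E$, and at least $c\ell^{m-k}$ of them are needed. Hence $n_{\sqrt d}(E,V)\ge c\ell^{m-k}$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{example}\label{ex:plane}
In the borderline case $m=2k$, some logarithmic factor is necessary. Let $d=2$ and $k=1$. By Keich \cite{Kei99}, there is a planar set $B$ containing a unit segment in every direction whose $\delta$-neighborhood has area at most $C/\log(1/\delta)$ for small $\delta$. Let $E$ consist of the lattice points within distance one of $(2/\delta)B$. Then $\#E^+\le C\delta^{-2}/\log(1/\delta)$ and $n_1(E,V)\ge c/\delta$ for all $V$. By Lemma~\ref{lem:lower}, some sets of at most $N$ points require $c\sqrt{N\log N}$ slices.
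\end{example}

\begin{remark}\label{rem:uniform}
Independent uniform directions with equal weights do not achieve the bound of Theorem~\ref{thm:main} for all data. In the setting of Lemma~\ref{lem:lower}, let $k=1$, $S=E=\{1,\dots,\ell\}^{d-1}\times\{0\}$ and $n=\ell^{d-1}\ge cN$, and take $\alpha$ as in its proof. The directions with $\|(\xi_1,\dots,\xi_{d-1})\|\le1/\ell$ form a set $\Omega$ of measure comparable to $1/n$, and \eqref{eq:test} holds for all of them with $r=\sqrt d$. So $\Omega$ contributes at least a fixed fraction $\kappa\in(0,1)$ of $\alpha^\tT(K+\lambda I)\alpha$. By Markov's inequality, $\lambda\|\alpha\|^2$ and the sampled directions outside $\Omega$ together reach the fraction $1-\kappa/2$ with probability at most $1-\kappa/2$. If $P\le cN$, then $\Omega$ is hit with probability at most $\kappa/4$. Hence \eqref{eq:spectral} with $\eps=\kappa/2$ fails with probability at least $\kappa/4$.
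\end{remark}

\section{Slicing and the Kakeya Problem}\label{sec:kakeya}

Fix a kernel of class (D). Let $P_k(N)$ be the smallest number such that every set of at most $N$ points in $\R^d$ has a $(\frac12,0)$-approximation with that many slices of dimension $k$. Theorem~\ref{thm:lower} gives $P_k(N)\ge cN^{1-k/d}$ for all $k$, and Theorem~\ref{thm:main} matches the exponent for $k\le d/2$. To describe the general case, we use the maximal function over $\delta$-neighborhoods of $(d-k)$-dimensional unit discs,
\[
g_\delta^*(V)\coloneqq\sup_{x\in\R^d}\delta^{-k}\int_{\|\pi_Vy\|\le\delta,\ \|y-\pi_Vy\|\le1}|g(x+y)|\dd y,\qquad0<\delta<\tfrac12 .
\]
For $k=d-1$, the domains of integration are tubes and $g^*_\delta$ is the Kakeya maximal function, see \cite{Bou91}. The \emph{Kakeya maximal function conjecture} asserts that $\|g_\delta^*\|_{L^d(G)}\le C_\eta\delta^{-\eta}\|g\|_{L^d(\R^d)}$ for every $\eta>0$. It holds for $d=2$ by C\'ordoba \cite{Cor77} and is, as far as we know, open for general $d$.

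\begin{theorem}\label{thm:kakeya}
Let the kernel be of class (D), let $1\le k<d$ and $1<p\le d/(d-k)$. The following are equivalent.
\begin{enumerate}[i)]
\item For every $\eta>0$ there is $C_\eta$ such that $P_k(N)\le C_\eta N^{1/p+\eta}$ for all $N$.
\item For every $\eta>0$ there is $C_\eta$ such that $\|g_\delta^*\|_{L^p(G)}\le C_\eta\delta^{d-k-d/p-\eta}\|g\|_{L^p(\R^d)}$ for all $g$ and $\delta$.
\end{enumerate}
In particular, $P_{d-1}(N)=N^{1/d+o(1)}$ holds if and only if the Kakeya maximal function conjecture is true in $\R^d$.
\end{theorem}

\begin{proof}
Constants may depend on $p$ in this proof.

1. Assume ii), and let $Z$ be a $1$-separated set of $n\ge2$ points. Put $A\coloneqq n^{p+2}$. Call $V$ \emph{exceptional} if there are $z,z'\in Z$ with $\|z-z'\|>A$ and $\|\pi_V(z-z')\|\le2$. For a unit vector $u$, the probability of $\|\pi_Vu\|\le t$ is at most $Ct$. So the exceptional subspaces have measure at most $Cn^2/A=Cn^{-p}$, and they contribute at most $C$ to $\E_Vn_1(Z,V)^p$.

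If $V$ is not exceptional, then points of $Z$ within distance one of a common flat have mutual distances at most $A$. Let $g$ be the indicator function of the union of the balls of radius $\frac12$ around $Z$, shrunk by the factor $1/(A+1)$, and let $\delta\coloneqq3/(A+1)$. Then $g^*_\delta(V)\ge c\delta^{d-k}n_1(Z,V)$ for such $V$, and $\|g\|_{L^p}\le C(n\delta^d)^{1/p}$. Hence ii) implies
\[
\|n_1(Z,\cdot)\|_{L^p(G)}\le C+C_\eta\delta^{-\eta}n^{1/p}\le C_\eta n^{1/p+(p+2)\eta}.
\]
By scaling and Lemma~\ref{lem:all-scales}, every $N$-point set satisfies $\E_VM(X,V)\le C_\eta N^{1/p+(p+2)\eta}$. As $\eta$ is arbitrary, Proposition~\ref{prop:domination} and Lemma~\ref{lem:sampling} give i).

2. Assume i). We first discretize ii). Let $r\coloneqq2+\sqrt d$, and for $a\colon\Z^d\to[0,\infty)$ set
\[
\mathcal Ma(V)\coloneqq\sup_{x\in\R^d}\sum\big\{a_z:\|\pi_V(z-x)\|\le r,\ \|z-x\|\le r/\delta\big\}.
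\]
Each of these sums has at most $C\delta^{-d}$ terms. If $a_z$ is the mean of $|g|$ over the cube $\delta(z+[0,1)^d)$, then $g_\delta^*\le\delta^{d-k}\mathcal Ma$ and $\|a\|_{\ell^p}\le\delta^{-d/p}\|g\|_{L^p}$. It therefore suffices to prove that, for every $\eta>0$,
\begin{equation}\label{eq:discrete}
\|\mathcal Ma\|_{L^p(G)}\le C_\eta\delta^{-\eta}\|a\|_{\ell^p}.
\end{equation}

Let $E\subset\Z^d$ be finite, let $n\ge1$ be an integer, and suppose that $\Omega\coloneqq\{V:\mathcal M1_E(V)\ge n\}$ has measure $\mu>0$. Then $n\le C\delta^{-d}$. We use the familiar device of random rotations to pass from $\Omega$ to all of $G$. Take a $\delta$-net of $G$ for the metric $\|\pi_V-\pi_{V'}\|$ with at most $(C/\delta)^{d^2}$ elements. A given subspace misses $J$ independent uniform rotations of $\Omega$ with probability $(1-\mu)^J$. Hence there are $J\le C\mu^{-1}\log(1/\delta)$ rotations $U_j$ such that the sets $U_j\Omega$ cover the net.

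For any $V\in G$, choose $V'$ in the net with $\|\pi_V-\pi_{V'}\|\le\delta$. For some $j$ and $x$, the set $U_jE$ has $n$ points $z$ with $\|\pi_{V'}(z-x)\|\le r$ and $\|z-x\|\le r/\delta$. These points satisfy $\|\pi_V(z-x)\|\le2r$. Let $E'$ be obtained from $\bigcup_jU_jE$ by rounding each point to a nearest lattice point. On each $U_jE$, rounding is at most $C$-to-one. Therefore
\[
\#E'\le J\#E\qquad\text{and}\qquad n_{3r}(E',V)\ge cn\quad\text{for all }V\in G .
\]
Lemma~\ref{lem:lower} and i) give $n\le C_\eta(\mu^{-1}\log(1/\delta)\#E)^{1/p+\eta}$ for every $\eta>0$. Since $n\le C\delta^{-d}$, it follows that
\[
\mu\,n^p\le C_\eta\,\delta^{-dp^2\eta}\log(1/\delta)\,\#E .
\]
We sum over the $\mathcal O(\log(1/\delta))$ dyadic values of $n$ and rename $\eta$. This proves \eqref{eq:discrete} for $a=1_E$.

For general $a$ with $\|a\|_{\ell^p}=1$, the sets $E_j\coloneqq\{z:a_z>2^{-j-1}\}$ have at most $2^{(j+1)p}$ elements, and
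\[
a\le\delta^d+\sum_{0\le j\le d\log_2(1/\delta)}2^{-j}1_{E_j}.
\]
The constant $\delta^d$ contributes at most $C$ to $\mathcal Ma$, and each further term contributes at most $C_\eta\delta^{-\eta}$ to its $L^p$ norm. As there are $\mathcal O(\log(1/\delta))$ terms, \eqref{eq:discrete} follows.
\end{proof}

Every maximal estimate of the form ii) thus becomes a statement about kernel matrices. For instance, Wolff \cite{Wol95} proved ii) for $k=d-1$ and $p=(d+2)/2$. This gives $P_{d-1}(N)\le N^{2/(d+2)+o(1)}$ unconditionally.

\section{Conclusions}\label{sec:conclusions}

For kernels with a doubling density, and up to logarithms for the Gaussian mixtures of class (G) with $\lambda>0$, we determined the worst-case exponent of the number of one-dimensional slices in a spectral approximation. It is $1-1/d$, compared with the exponent $1$ for Fourier features. For $k$-dimensional slices and data of integer dimension $m\ge2k$, it is $1-k/m$. For doubling densities and larger $k$, Theorem~\ref{thm:kakeya} shows that finding the exponent amounts to solving a maximal function problem of Kakeya type.

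Three questions remain. We do not know whether the factor $\log(2+s_\lambda)$ can be removed for $m>2k$. Our lower bounds use that the weights are nonnegative and that all slices share the function $f$. Finally, while the exponent depends only on the intrinsic dimension, our constants depend on the ambient one, and it would be valuable to remove this dependence.

\appendix

\section{Proof of Proposition \ref{prop:uniform}}\label{app:uniform}

By comparing volumes, a $t$-separated subset $Z$ of the unit ball satisfies
\begin{equation}\label{eq:volume}
n_h(Z,V)\le C(1+h/t)^k(1+1/t)^{d-k}.
\end{equation}
Taking $t=\max\{h,q\}$ gives $M(X,V)\le CN^{1-k/d}$. Hence Proposition~\ref{prop:domination} settles the case $R=1+N^{1/d}$.

Otherwise we have $\lambda>0$, $R^{2\beta}\ge N/\lambda$ and $R\le2/q$. We split the integral \eqref{eq:scales} at $h=1/R$. For $h\ge1/R$, estimate \eqref{eq:volume} gives $n_h(Z_h,V)\le CR^{d-k}$. By \eqref{eq:CS} and \eqref{eq:LP-upper}, this part is at most $CR^{d-k}\alpha^\tT K\alpha$.

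Let $h<1/R$. The $i$-th summand of $T_Vu_h$ has squared $L^2$ norm $C\alpha_i^2h^{-k}$ and is supported within distance $h$ of $\pi_Vx_i$. By \eqref{eq:volume}, each point of $V$ lies in at most $n_{1/R}(X,V)\le CNR^{-k}$ of these supports. Thus $\|T_Vu_h\|_{L^2(V)}^2\le CNR^{-k}h^{-k}\|\alpha\|^2$, and the second part is at most
\[
CNR^{-k}\|\alpha\|^2\int_0^{1/R}h^{2\beta-d}\,\frac{\mathrm dh}h\le CNR^{d-k-2\beta}\|\alpha\|^2\le CR^{d-k}\lambda\|\alpha\|^2 .
\]
Adding the two parts proves the assertion.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Put $L\coloneqq\log(\e+N/\lambda)\ge1$. By Lemma~\ref{lem:sampling}, it suffices to establish \eqref{eq:leverage} with $\E_V\tau(V)\le CL^{d+1}\Lambda(s_\lambda)$. In Parts 1 and 2, we assume that $\nu$ is supported in $[1,2]$, and the constants do not depend on $\nu$. For $z\in\Z^d$, let $N_z$ be the number of points of $X$ in the cube $z+[0,1)^d$. Set $Z\coloneqq\{z:N_z>0\}$ and $a_z\coloneqq\min\{1,N_z/\lambda\}$.

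\emph{Part 1: We show that $\sum_za_z\le Cs_\lambda$.} Let $H$ be a large integer, and consider the points $z\in Z$ in one residue class modulo $H\Z^d$. Let $e_z\in\R^N$ be the indicator vector of the data in the cube at $z$, divided by $\sqrt{N_z}$. These vectors are orthonormal, and $e_z^\tT Ke_{z'}=\sqrt{N_zN_{z'}}\,B_{zz'}$, where $B_{zz'}$ is an average of kernel values. We have
\[
B_{zz}\ge\e^{-\pi d/2}\qquad\text{and}\qquad0\le B_{zz'}\le\e^{-\pi(\|z-z'\|-\sqrt d)^2/8}\quad\text{for }z\ne z'.
\]
If $H$ is large in terms of $d$, then $B\succeq cI$ by diagonal dominance. So the compression of $K$ to the span of the $e_z$ dominates the diagonal matrix with entries $cN_z$. The min--max principle gives
\[
s_\lambda\ge\sum_z\frac{cN_z}{cN_z+\lambda}\ge c\sum_za_z,
\]
where the sums run over the residue class. Summing over the $H^d$ classes proves the claim.

\emph{Part 2: One dyadic scale.} Fix $h\in[1,2]$, and let $K^h$ and $K^h_V$ be the matrices of the Gaussian $\e^{-\pi r^2/(2h^2)}$. Set $\psi(x)\coloneqq h^{-d}\e^{-\pi\|x\|^2/h^2}$ and $u\coloneqq\sum_i\alpha_i\psi(\cdot-x_i)$. Then $\alpha^\tT K^h\alpha=(2h^2)^{d/2}\|u\|_{L^2}^2$. We split the integral over $V$ in \eqref{eq:forms} at $\|v\|=\sqrt L$. On the inner part we use \eqref{eq:fourier-slice}. On the outer part we use $|\hat\alpha|^2\le N\|\alpha\|^2$ and $N\e^{-L}\le\lambda$. This gives
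\begin{equation}\label{eq:cut}
\alpha^\tT K_V^h\alpha\le CL^{(d-k)/2}\|T_Vu\|_{L^2(V)}^2+C\lambda\|\alpha\|^2 .
\end{equation}
Let $\sigma\coloneqq\sum_i\psi(\cdot-x_i)$ and $w\coloneqq\sigma/(\sigma+\lambda)$. Since $u^2\le\sigma\sum_i\alpha_i^2\psi(\cdot-x_i)$ and $\int\psi=1$, we have $\int u^2/\sigma\le\|\alpha\|^2$. The Cauchy--Schwarz inequality with weight $w$ on each flat therefore yields
\begin{equation}\label{eq:weighted}
\|T_Vu\|_{L^2(V)}^2\le\sup_{y\in V}T_Vw(y)\int_{\R^d}\frac{u^2}w\le\sup_{y\in V}T_Vw(y)\,\big(\|u\|_{L^2}^2+\lambda\|\alpha\|^2\big).
\end{equation}
If $x_i$ lies in the cube at $z$, then $\psi(x-x_i)\le C\e^{-\|x-z\|^2/4}$. Distinguishing the cases $N_z\le\lambda$ and $N_z>\lambda$, we find
\begin{align*}
w(x)&\le\sum_z\min\Big\{1,\ C\frac{N_z}\lambda\e^{-\|x-z\|^2/4}\Big\}\\
&\le C\sum_za_z\min\big\{1,\ \e^{L-\|x-z\|^2/4}\big\}\le C\sum_za_z\e^{-\|x-z\|^2/(8L)}.
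\end{align*}
We integrate over a flat and cover $V$ by unit balls centered on a grid. With $n^a$ from Lemma~\ref{lem:one-scale}, we obtain
\[
T_Vw(y)\le CL^{(d-k)/2}\sum_za_z\e^{-\|y-\pi_Vz\|^2/(8L)}\le CL^{d/2}\,n^a(V).
\]
Together with \eqref{eq:cut} and \eqref{eq:weighted}, this shows $K_V^h\preceq\tau(V)(K^h+\lambda I)$ for $\tau\coloneqq C(1+L^dn^a)$. As $\tau$ does not depend on $h$, integration with respect to $\nu$ gives \eqref{eq:leverage}.

To estimate the mean of $\tau$, choose one data point from each occupied cube. Within each residue class modulo $2\Z^d$, the chosen points are $1$-separated. Hence $Z$ has at most $Ct^m$ points in any ball of radius $t\ge1$. Lemma~\ref{lem:one-scale} and Part~1 imply $\E_V\tau(V)\le CL^d\Lambda(s_\lambda)$.

\emph{Part 3: General mixtures.} Let $\nu_j\coloneqq\nu([2^j,2^{j+1}))$ for $j\in\Z$, and let $K^{(j)}$ and $K_V^{(j)}$ be the corresponding parts of $K$ and $K_V$. By the moment condition in (G), there is $J\le CL$ with $\sum_{|j|>J}\nu_j\le\lambda/N$. The positive semidefinite matrix $\sum_{|j|>J}K_V^{(j)}$ has trace at most $\lambda$, so it is dominated by $\lambda I$.

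For $|j|\le J$ with $\nu_j>0$, we apply Part~2 to the matrix $K^{(j)}/\nu_j$, the dilated set $2^{-j}X$ and the parameter $\lambda/\nu_j\ge\lambda$. The value of $L$ does not increase. The statistical dimension equals $\tr(K^{(j)}(K^{(j)}+\lambda I)^{-1})$, which is at most $s_\lambda$ because $K^{(j)}\preceq K$. We obtain functions $\tau_j$ with
\[
K_V^{(j)}\preceq\tau_j(V)(K^{(j)}+\lambda I)\preceq\tau_j(V)(K+\lambda I),\qquad\E_V\tau_j(V)\le CL^d\Lambda(s_\lambda).
\]
Then $\tau\coloneqq1+\sum_j\tau_j$ satisfies \eqref{eq:leverage} and has mean at most $CL^{d+1}\Lambda(s_\lambda)$.\hfill\qedsymbol

\end{document}
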